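# Spectrahedra whose homogeneous δ-approximations cannot have both few vertices and few facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the homogeneous δ-approximations introduced by Dörfler and Löhne. For every integer $k\ge2$ we construct compact spectrahedra $S_\delta$ in a dimension polynomial in $k$. They depend on the small parameter $\delta$, but their dimension and matrix size do not. The set $S_\delta$ has a homogeneous $\delta$-approximation with at most $N$ vertices and another one with at most $N$ facets, where $N$ is a fixed power of $1/\delta$. Yet every homogeneous $k\delta$-approximation has at least $N^k$ vertices or at least $N^k$ facets. Hence, no algorithm that lists both is within a dimension-independent power of the separate optima.

## 1 Introduction

The cost of approximating a convex body by a polytope is usually measured by the number of vertices or of facets. Dudley [Dud74] shows that $O(\delta^{-(n-1)/2})$ facets suffice for Hausdorff error $\delta$ in $\mathbb R^n$, and Bronshteyn and Ivanov [BI75] obtain the same bound for vertices. Arya, Arya, da Fonseca and Mount [AAFM22] prove that a single polytope attains both bounds. For smooth bodies of positive curvature, Efremov and Kamenev [EK11] establish simultaneous optimality for a class of adaptive methods. Nonsmooth sets, such as spectrahedra, often admit much smaller approximations than these bounds indicate.

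Dörfler and Löhne [DL23] measure the error between the homogenizations of the sets, which covers unbounded sets and is compatible with polarity. Their algorithm for spectrahedral shadows spends a semidefinite program on each facet and each vertex of its outer approximation. They prove that it terminates, but give no bound on its cost. Suppose that the input has one approximation with $N$ vertices and one with $N$ facets. One may hope that some algorithm of this type needs about $N$ steps, or at least $N^c$ steps for an absolute constant $c$. This requires an approximation that is small in both respects.

The upper bound theorem [McM70] only guarantees one with $O(N^{\lfloor n/2\rfloor})$ vertices and facets. In the other direction, Vernicos and Walsh [VW18] express the necessary growth of the number of flags through the Hilbert geometry of the body. Flags do not decide the question, because a join of polygons has many flags but few vertices and facets. We are not aware of a published lower bound that does.

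We show that no such constant $c$ exists. For every $k$ the size $N^k$ can be forced in a dimension $n\le k^{O(1)}$, even if the error may grow by the factor $k$. Thus the exponent has to grow like a power of the dimension. Our examples form a one-parameter family of spectrahedra of fixed size, and the parameter is tied to $\delta$.

Section 2 fixes notation. In Section 3 we construct the spectrahedra from a random system of $4\times4$ blocks and approximate them with few vertices or with few facets. Section 4 contains the lower bound, Theorem 4.3, and its consequence for the algorithm. The proof borrows several standard ideas. The random system is analysed in the spirit of the asymmetric graphs of Erdős and Rényi [ER63]. We sparsify by Maurey's sampling method [Pis81] and sum subgradient inequalities as in the theory of cyclic monotonicity [Roc70]. The obstruction within one block, a conflict between row and column sums, resembles the Mermin–Peres square [Mer90].

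## 2 Preliminaries

The *homogenization* of a convex set $S\subseteq\mathbb R^n$ is $\operatorname{homog}S=\operatorname{cl}\operatorname{cone}(S\times\{1\})$. The *truncated Hausdorff distance* $d_{\mathsf{tH}}$ of two closed convex cones is the Hausdorff distance of their intersections with the unit ball. A polyhedron $P$ is a *homogeneous $\delta$-approximation* of $S$ if $d_{\mathsf{tH}}(\operatorname{homog}P,\operatorname{homog}S)\le\delta$. A *spectrahedron* is the solution set of a linear matrix inequality.

We write $K^+=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in K\}$ for the dual cone. If $d_{\mathsf{tH}}(K_1,K_2)\le\delta$, then
$$\langle x,y\rangle\ge-\delta\|x\|\|y\|\qquad\text{for }x\in K_1,\ y\in K_2^+.\tag{2.1}$$
By [WW67, Theorem 1], $d_{\mathsf{tH}}(K_1^+,K_2^+)=d_{\mathsf{tH}}(K_1,K_2)$. Every sequence of closed convex cones has a convergent subsequence. If the limit is pointed, then each of its extreme rays is a limit of extreme rays along a subsequence. This follows from Carathéodory's theorem applied to compact bases.

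The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $|\lambda|$ is the $\ell_1$-norm of a vector $\lambda$. The entrywise inner product of two arrays is $X\bullet Y$.

## 3 Construction of the spectrahedra

The variables of our cones are arranged according to the following structure.

**Definition 3.1.** Let $m,s,G$ be positive integers and $\kappa=2^{25}s$. Take $4m$ *rows* and $4m$ *columns*, each divided into four classes of size $m$.

A *block* is a tuple $(i_1,\dots,i_4,j_1,\dots,j_4)$ with one row and one column from each class. A *design* is a list of $G$ blocks. Its $g$-th block has sixteen *cells* $p=(g,a,b)$, where $1\le a,b\le4$. The cell $p$ lies in row $i(p)=i_a$ and column $j(p)=j_b$.

A *support system* assigns to each row $i$ a set $I_i$ of at most $s$ rows, and to each column $j$ a set $J_j$ of at most $s$ columns. A row or column is *popular* if it belongs to at least $m/\kappa$ of these sets. A block is *clean* if, for each of its cells $p$, every cell $p'\ne p$ of the design with $i(p')\in I_{i(p)}$ and $j(p')\in J_{j(p)}$ lies in a popular row or a popular column.

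There are at most $4s\kappa$ popular rows and at most $4s\kappa$ popular columns.

**Proposition 3.2.** *There is an absolute constant $a_0$ such that, for all integers $s\ge2$ and $\Delta\ge s^{a_0}$, some design with $m=\Delta^4$ and $G=m\Delta$ has the following properties.*

- *(D1) Every row and every column belongs to between $\Delta/2$ and $2\Delta$ blocks. A row and a column share at most two cells.*
- *(D2) Any $4s\kappa$ rows and $4s\kappa$ columns share at most $256s\kappa$ cells.*
- *(D3) For every support system, at least $G/2$ blocks are clean.*

*Proof.* Choose the blocks independently and uniformly. By Chernoff's inequality and a union bound, (D1) fails with probability at most $16me^{-\Delta/8}+16m^2(G/m^2)^3$.

Put $q=4s\kappa$. A block meets both a given set of $q$ rows and a given set of $q$ columns with probability at most $(q/m)^2$. If (D2) fails, then $4q$ blocks do so for some pair of sets. This has probability at most
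$$(4m)^{2q}(Gq^2/m^2)^{4q}=(16q^8/m)^q.$$

Suppose that (D2) holds and (D3) fails for some support system. For each block that is not clean, fix a *witness*, that is, a block containing an offending cell $p'$. There is a set $F$ of at least $G/8$ such blocks, each of which is its own witness or has its witness outside $F$. To find it, select each block with probability $1/2$, and keep the selected unclean blocks whose witness is the block itself or is unselected. Each unclean block is kept with probability at least $1/4$.

Now fix the support system and the index set $F$. Condition on the blocks outside $F$, assuming that they satisfy (D2). A block of $F$ can be its own witness only if $i_{a'}\in I_{i_a}$ for some $a'\neq a$ or $j_{b'}\in J_{j_b}$ for some $b'\ne b$. This has probability at most $24s/m\le2^{-13}$.

For an unpopular row $i$, let $u_i$ be the number of sets containing it, and put $u_i=0$ for popular rows. Define $w_j$ likewise for columns. A block of $F$ has a witness outside $F$ with probability at most
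$$\frac{16}{m^2}\sum_{p'}u_{i(p')}w_{j(p')},$$
where $p'$ runs over the cells of the blocks outside $F$. The entries of $u$ and $w$ lie in $[0,m/\kappa]$, and each vector has sum at most $qm/\kappa$. Under these constraints the bilinear expression is maximized by $m/\kappa$ times indicator vectors of sets of size $q$. By (D2) it is at most $16\cdot256s/\kappa=2^{-13}$.

The blocks of $F$ are independent. Hence (D2) holds and (D3) fails with probability at most
$$(4m+1)^{8ms}\,2^G\,2^{-12G/8}.$$
For large $a_0$ the three failure probabilities add up to less than one. ∎

Fix such a design. A real array indexed by the cells is a list of $G$ matrices of size $4\times4$. Let $\mathcal X$ be the space of arrays in which every matrix has zero row and column sums, and let $\Pi$ be the orthogonal projection onto $\mathcal X$. We use the same symbol for a single matrix. The map $\Pi$ is the product of two commuting projections, which subtract the row means and the column means. Therefore
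$$\Pi V\bullet\Pi W=V\bullet W\tag{3.1}$$
whenever the matrices of $V$ have zero row sums and those of $W$ have zero column sums.

Let $\lambda\in\mathbb R^{4m}$ be indexed by the rows and $\mu\in\mathbb R^{4m}$ by the columns. Write $(\lambda T)_p=\lambda_{i(p)}T_p$ and $(\mu U)_p=\mu_{j(p)}U_p$. We work in $\mathbb R^{4m}\times\mathcal X\times\mathbb R^{4m}$, of dimension $n+1=8m+9G$. Points $x=(\lambda,X,c)$ and functionals $y=(h,Y,\mu)$ are paired by
$$\langle x,y\rangle=\lambda^{\mathsf T}h-X\bullet Y+c^{\mathsf T}\mu .$$
For $\zeta\ge0$ and $T,U\in\mathcal X$ define
$$x_\zeta(\lambda,T)=\Big(\lambda,\ \Pi(\lambda T),\ \Big(\sum_{p:\,j(p)=j}\lambda_{i(p)}\big(\tfrac12T_p^2+\zeta T_p\big)\Big)_j\Big),$$
$$y_\zeta(\mu,U)=\Big(\Big(\sum_{p:\,i(p)=i}\tfrac12\mu_{j(p)}(U_p-\zeta)^2\Big)_i,\ \Pi(\mu U),\ \mu\Big).$$
Equation (3.1) gives
$$\langle x_\zeta(\lambda,T),y_\zeta(\mu,U)\rangle=\tfrac12\sum_p\lambda_{i(p)}\mu_{j(p)}(T_p-U_p+\zeta)^2.\tag{3.2}$$

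**Definition 3.3.** The cone $K_\zeta$ consists of all $x=(\lambda,X,c)$ with $\lambda\ge0$ and $\langle x,y_\zeta(\mu,U)\rangle\ge0$ for all $\mu\ge0$ and $U\in\mathcal X$.

By (3.2), $K_\zeta$ contains $x_\zeta(\lambda,T)+(0,0,\hat c)$ for all $\lambda,\hat c\ge0$. The converse holds up to a small error.

**Proposition 3.4.** *Let $\gamma\ge0$ and $x=(\lambda,X,c)$ with $\lambda\ge0$. Suppose that $\langle x,y_\zeta(\mu,U)\rangle\ge-\gamma|\lambda||\mu|$ for all $\mu\ge0$ and $U\in\mathcal X$. Then there is $T\in\mathcal X$ such that*
$$x=x_\zeta(\lambda,T)+(0,0,\hat c),\qquad\hat c\ge-(\gamma+\zeta^2)|\lambda|\mathbf 1 .$$
*Likewise, let $y=(h,Y,\mu)$ satisfy $\mu\ge0$ and $\langle x_\zeta(\lambda,T),y\rangle\ge-\gamma|\lambda||\mu|$ for all $\lambda\ge0$ and $T\in\mathcal X$. Then $y=y_\zeta(\mu,U)+(\hat h,0,0)$ with $U\in\mathcal X$ and $\hat h\ge-(\gamma+\zeta^2)|\mu|\mathbf 1$.*

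*Proof.* The map $T\mapsto\Pi(\lambda T)$ is self-adjoint on $\mathcal X$, with quadratic form $\sum_p\lambda_{i(p)}T_p^2$. An element $Z$ of its kernel vanishes in all rows with $\lambda_i>0$. Hence $\langle x,y_\zeta(\mathbf 1,tZ)\rangle$ is affine in $t$ with slope $-X\bullet Z$. It is bounded below, so $X\bullet Z=0$. Thus $X=\Pi(\lambda T)$ for some $T$, which defines $\hat c$. By (3.2) and (D1),
$$-\gamma|\lambda|\le\langle x,y_\zeta(e_j,T)\rangle\le\hat c_j+\zeta^2|\lambda| .$$
The second statement is proved in the same way. ∎

Next we choose the Euclidean structure. Write $v=\bar v\mathbf 1+v^\perp$ with $v^\perp\perp\mathbf 1$. For $\Lambda\ge1$ the norms
$$\|x\|^2=\Lambda^2(\mathbf 1^{\mathsf T}\lambda)^2+\|\lambda^\perp\|_2^2+\|X\|_2^2+\|c^\perp\|_2^2+\Lambda^{-2}\bar c^{\,2},$$
$$\|y\|^2=\Lambda^{-2}\bar h^2+\|h^\perp\|_2^2+\|Y\|_2^2+\|\mu^\perp\|_2^2+\Lambda^2(\mathbf 1^{\mathsf T}\mu)^2$$
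are dual to each other. Fix $\Lambda$ so large that
$$\|x_0(\lambda,Z)\|\le2\Lambda|\lambda|,\qquad\|y_0(\mu,Z)\|\le2\Lambda|\mu|\tag{3.3}$$
for all $\lambda,\mu\ge0$ and $Z\in\mathcal X$ with $\|Z\|_2\le1$.

For small $\zeta$, every vector in a fixed neighbourhood of $o=(\mathbf 1,0,\mathbf 1)$ has the form $x_\zeta(\lambda,T)+(0,0,\hat c)$ with $\lambda,\hat c\ge0$. It also has the form $y_\zeta(\mu,U)+(\hat h,0,0)$ with $\mu,\hat h\ge0$. So this neighbourhood lies in both $K_\zeta$ and $K_\zeta^+$. Choose orthonormal coordinates whose last coordinate is a positive multiple of $\langle\cdot,o\rangle$, and set
$$\delta=2\zeta^2/\Lambda^2,\qquad S_\delta=\{z\in\mathbb R^n\mid(z,1)\in K_\zeta\}.$$
For small $\delta$ these sets are compact and uniformly bounded, and $\operatorname{homog}S_\delta=K_\zeta$. A polyhedral cone within distance $O(\delta)$ of $K_\zeta$ is then the homogenization of a full-dimensional polytope. The vertices of the polytope correspond to the extreme rays of the cone, and its facets to the extreme rays of the dual cone.

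**Proposition 3.5.** *The set $S_\delta$ is a spectrahedron of matrix size at most $2n$. As $\delta\to0$ with the design fixed, it has an outer homogeneous $\delta$-approximation with $O(\delta^{-3\Delta})$ facets and an inner one with $O(\delta^{-3\Delta})$ vertices.*

*Proof.* The functional $y_\zeta(e_j,U)$ depends only on the entries of $U$ in column $j$. These have three free parameters per block, hence at most $6\Delta$ in total. Homogenizing with a variable $u_0$ gives a quadratic map $q_j$. A point $x$ belongs to $K_\zeta$ if and only if $\lambda\ge0$ and all quadratic forms $\langle x,q_j(\cdot)\rangle$ are positive semidefinite. This is a linear matrix inequality of size $8m+12G\le2n$.

For each $j$, take a $\theta$-net of size $O(\theta^{-6\Delta})$ in the unit sphere of the domain of $q_j$. Suppose that $\lambda\ge0$ and that each form $\langle x,q_j(\cdot)\rangle$ is nonnegative on its net. Evaluating it at a net point close to an eigenvector shows that its least eigenvalue is at least $-O(\theta^2)\|x\|$. The forms
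$$\langle o,q_j(\cdot)\rangle=u_0^2+\tfrac12\sum_{p:\,j(p)=j}(U_p-\zeta u_0)^2$$
are uniformly positive definite, so $x+O(\theta^2)\|x\|o\in K_\zeta$. Taking for $\theta$ a small multiple of $\sqrt\delta$ gives the outer approximation.

Let $K'\subseteq K_\zeta$ be the closed cone generated by all $x_\zeta(e_i,T)$ and $(0,0,e_j)$. Apply the same net argument to $K'^+$ and dualize. This gives a subcone of $K'$ with $O(\delta^{-3\Delta})$ generators within distance $\delta/2$ of $K'$. By Proposition 3.4, $x\in K_\zeta$ implies $x+\zeta^2|\lambda|(0,0,\mathbf 1)\in K'$. Since $\|x\|\ge\Lambda|\lambda|$ and $\|(0,0,\mathbf 1)\|=1/\Lambda$, we have $d_{\mathsf{tH}}(K',K_\zeta)\le\zeta^2/\Lambda^2=\delta/2$. ∎

## 4 Bounding the size of homogeneous δ-approximations

The summands in (3.2) vanish for $U_p-T_p=\zeta$, whereas the entries of $U-T$ sum to zero in each block. We first show that no bounded error resolves this conflict within a single block. In Propositions 4.1 and 4.2 all implied constants are absolute.

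**Proposition 4.1.** *There is an absolute constant $\varepsilon>0$ such that for every $\Gamma\ge1$ some $R=O(\Gamma^{11})$ has the following property. Let $\Omega$ be the set of $4\times4$ matrices with zero row and column sums and entries in $\varepsilon\mathbb Z\cap[-R,R]$. There are no maps $T,U,v\colon\Omega\to\mathbb R^{4\times4}$ satisfying both conditions below.*

*(i) The rows of $T(\omega)$ and the columns of $U(\omega)$ sum to zero, and $\|\Pi U(\omega)-\omega\|_\infty\le\varepsilon$.*

*(ii) For all $a,b$ and $\omega,\omega'\in\Omega$, the number*
$$\sigma_{ab}(\omega,\omega')=v_{ab}(\omega')-v_{ab}(\omega)-T_{ab}(\omega)\big(U_{ab}(\omega')-U_{ab}(\omega)\big)$$
*is at least $-\varepsilon^2$ and at least $\frac12\big(T_{ab}(\omega)-U_{ab}(\omega')+1\big)^2-\Gamma$.*

*Proof.* Let $1/(2\varepsilon)$ be a large integer. Put $t_0=100\Gamma$ and $R=10^\ell t_0$, where $\ell$ is the least integer with $48\Gamma(7/9)^\ell\le\varepsilon$. Then $R=O(\Gamma^{11})$.

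Suppose that the maps exist, and let $D=U-T$. The entries of $D(\omega)$ sum to zero. Condition (ii) with $\omega=\omega'$ gives $|D_{ab}|\le3\Gamma$. Adding $\sigma_{ab}(\omega,\omega')$ and $\sigma_{ab}(\omega',\omega)$ gives
$$\big(T_{ab}(\omega)-T_{ab}(\omega')\big)\big(U_{ab}(\omega)-U_{ab}(\omega')\big)\ge-2\varepsilon^2.\tag{4.1}$$
The matrices $U$ and $D$ have the same row sums, so (i) yields
$$\Big|U_{ab}(\omega)-\omega_{ab}-\tfrac14\sum_{b'}D_{ab'}(\omega)\Big|\le\varepsilon.\tag{4.2}$$

*Step 1: $D$ is almost constant near the origin.* Let $\overline D_{ab}(t)$ and $\underline D_{ab}(t)$ be the maximum and minimum of $D_{ab}(\omega)$ over $\|\omega\|_\infty\le t$. Fix $t\in[t_0,R/10]$ and indices $a_0,b_0$. For $a\ne a_0$ and $b\ne b_0$, let $T^0_{ab},U^0_{ab}$ be the values of $T_{ab},U_{ab}$ at a point attaining $\overline D_{ab}(t)$. For $a\neq a_0$ put
$$U^0_{ab_0}=-\sum_{b\ne b_0}T^0_{ab}+\underline D_{ab_0}(10t)-7\varepsilon .$$
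Complete $U^0$ by a row $a_0$ that makes the column sums zero.

By (4.2), each row $a\ne a_0$ has entries of absolute value at most $3t+25\Gamma$. Its sum has absolute value at most $13\Gamma$. Hence $\|\Pi U^0\|_\infty\le9t+87\Gamma$. Rounding a $3\times3$ submatrix gives $\omega\in\Omega$ with $\|\omega-\Pi U^0\|_\infty\le9\varepsilon$ and $\|\omega\|_\infty\le10t$.

By (i), the entries in row $a$ of $U(\omega)-U^0$ lie within $10\varepsilon$ of some number $u_a$. Suppose that $a\ne a_0$ and $u_a\le-11\varepsilon$. Then $U_{ab}(\omega)\le U^0_{ab}-\varepsilon$ for all $b$. Inequality (4.1) gives $T_{ab}(\omega)\le T^0_{ab}+2\varepsilon$ for $b\ne b_0$. Moreover,
$$T_{ab_0}(\omega)\le U^0_{ab_0}-\underline D_{ab_0}(10t)=-\sum_{b\ne b_0}T^0_{ab}-7\varepsilon .$$
So row $a$ of $T(\omega)$ has a negative sum, contrary to (i). Therefore $u_a>-11\varepsilon$ for $a\ne a_0$, and
$$\sum_bD_{ab}(\omega)=\sum_bU_{ab}(\omega)\ge\sum_{b\ne b_0}\overline D_{ab}(t)+\underline D_{ab_0}(10t)-O(\varepsilon).$$
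Add these three inequalities and the trivial bounds $D_{a_0b}(\omega)\ge\underline D_{a_0b}(10t)$. The left sides sum to zero. Summing over the sixteen choices of $(a_0,b_0)$, we obtain
$$9\sum_{a,b}\overline D_{ab}(t)+7\sum_{a,b}\underline D_{ab}(10t)\le O(\varepsilon).$$

This argument used only (i), (4.1) and the bound on $D$. It therefore also applies to the maps $-T(-\omega)$ and $-U(-\omega)$. Consequently, $M(t)=\max\{\sum\overline D_{ab}(t),-\sum\underline D_{ab}(t)\}$ satisfies
$$M(t)\le\tfrac79M(10t)+O(\varepsilon).$$
As $M(R)\le48\Gamma$, we get $M(t_0)=O(\varepsilon)$. Thus each $D_{ab}$ varies by $O(\varepsilon)$ on $\|\omega\|_\infty\le t_0$.

*Step 2: summation along a line.* Choose $a,b$ with $D_{ab}(0)\le0$, and choose $a'\ne a$ and $b'\ne b$. Let $l=\lceil8\Gamma\rceil$ and
$$\omega_\nu=-\tfrac\nu2(e_a-e_{a'})(e_b-e_{b'})^{\mathsf T},\qquad\nu=0,\dots,l.$$
Write $T_\nu,U_\nu,v_\nu$ for the $(a,b)$-entries at $\omega_\nu$. Step 1 and (4.2) give
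$$U_\nu=U_0-\nu/2+O(\varepsilon),\qquad T_\nu-T_0=U_\nu-U_0+O(\varepsilon).$$
The first bound in (ii) gives $v_\nu-v_{\nu-1}\le T_\nu(U_\nu-U_{\nu-1})+\varepsilon^2$. Hence
$$\sigma_{ab}(\omega_0,\omega_l)\le\sum_{\nu=1}^l(U_\nu-U_0)(U_\nu-U_{\nu-1})+O(\varepsilon l)=\tfrac12(U_0-U_l)^2+\tfrac l8+O(\varepsilon l).$$
Since $T_0\ge U_0$, the second bound in (ii) gives
$$\sigma_{ab}(\omega_0,\omega_l)\ge\tfrac12(U_0-U_l)^2+\tfrac l2-O(\varepsilon)-\Gamma .$$
These inequalities are incompatible for small $\varepsilon$. ∎

We now fix the parameters. Given an integer $k\ge2$, put
$$r=9k,\qquad\rho=160r,\qquad\Gamma=18k\rho^2+1,$$
and take $\Omega$ from Proposition 4.1. Let
$$\beta=(100|\Omega|)^{-2},\qquad L=\lceil400\Gamma/(\beta\varepsilon^2)\rceil,\qquad s=rL .$$
The numbers $R$, $|\Omega|$ and $s$ are bounded by absolute powers of $k$. We use the design of Proposition 3.2 with $\Delta=k^{a_1}$, where $a_1$ is a sufficiently large absolute integer. In particular, $n\le k^{O(1)}$.

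The next proposition is the core of the proof. It rests on the fact that there are far more blocks than rows and columns.

**Proposition 4.2.** *Let $Q$ be a closed convex cone. Suppose that all $x\in Q$ and all $y\in Q^+$ satisfy the respective hypotheses of Proposition 3.4 with $\zeta=1$ and $\gamma=8k$. Then $Q$ has an extreme ray whose $\lambda$ has more than $r$ nonzero entries, or $Q^+$ has one whose $\mu$ has more than $r$ nonzero entries.*

*Proof.* Suppose not. Represent each $x\in Q$ and $y\in Q^+$ as in Proposition 3.4. This representation shows that both cones are pointed. By (3.2),
$$\langle x,y\rangle=\tfrac12\sum_p\lambda_{i(p)}\mu_{j(p)}(T_p-U_p+1)^2+\hat c^{\mathsf T}\mu+\lambda^{\mathsf T}\hat h,\tag{4.3}$$
where $\hat c\ge-9k|\lambda|\mathbf 1$ and $\hat h\ge-9k|\mu|\mathbf 1$. Put $V(x)=\lambda T$ and $W(y)=\mu U$, so that $X\bullet Y=V(x)\bullet W(y)$.

*Step 1: orthogonal pairs.* Fix $Y\in\Omega^G\subseteq\mathcal X$. The function
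$$\varphi(Y',\mu)=\inf\{\mathbf 1^{\mathsf T}h\mid(h,Y',\mu)\in Q^+\}$$
is sublinear. For $\mu>0$ the infimum is finite and attained. Indeed, $Q^+$ contains every $y_1(\mu,U)+(8k|\mu|\mathbf 1,0,0)$, and $h\ge-9k|\mu|\mathbf 1$ holds on $Q^+$. Let $y=(h,Y,\mathbf 1)$ attain $\varphi(Y,\mathbf 1)$, and let $(X,-c)$ be a subgradient there. Then $x=(\mathbf 1,X,c)\in Q$ and $\langle x,y\rangle=0$.

Write $x=\sum_\alpha x^\alpha$ and $y=\sum_\tau y^\tau$ as finite sums of vectors on extreme rays. Then $\langle x^\alpha,y^\tau\rangle=0$ for all $\alpha,\tau$.

If $x'=(\lambda',X',c')\in Q$ is orthogonal to $y$, then (4.3) bounds each $\lambda'_{i(p)}(T'_p-Y_p+1)^2$ and each $|\hat c'_j|$ by $O(km)|\lambda'|$. Hence the entries of $x'$ and $V(x')$ are at most $m^{O(1)}|\lambda'|$ in absolute value. This applies to $x$ itself. By the same reasoning, if $y'\in Q^+$ is orthogonal to $x$, then the entries of $y'$ and $W(y')$ are at most $m^{O(1)}|\mu'|$ in absolute value.

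*Step 2: representatives.* For every row $i$ we have $\sum_\alpha\lambda_i^\alpha=1$. So one of the vectors $x^\alpha/\lambda_i^\alpha$, which we call $x_i$, satisfies
$$|\lambda(x_i)|\le\sum_{\alpha:\,\lambda_i^\alpha>0}|\lambda^\alpha| .$$
Each $\lambda^\alpha$ has at most $r$ nonzero entries, so $\sum_i|\lambda(x_i)|\le4rm$.

For every column $j$, draw $L$ independent samples, taking $y^\tau/\mu^\tau_j$ with probability $\mu_j^\tau$. Let $y_j\in Q^+$ be their mean and $W_j$ the mean of their arrays $W$. Put $V_i=V(x_i)$. As for the rows, $\sum_j\mathbb E|\mu(y_j)|\le4rm$. On the cells of column $j$, the expectation of $W_j$ equals $W^*=\sum_\tau W(y^\tau)$. Note that $\Pi W^*=Y$.

Call a block *inaccurate* if both of the following hold:

- its rows satisfy $|\lambda(x_i)|\le\rho$ and its columns satisfy $\mathbb E|\mu(y_j)|\le\rho$;
- one of its cells $p$ satisfies $|(W_{j(p)})_p-W^*_p|>\varepsilon/2$.

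Let the cell $p$ lie in row $i$ and column $j$, and let $y'$ be a sample for column $j$. From $\langle x_i,y'\rangle=0$ and (4.3) we get
$$\big((V_i)_p-W(y')_p+1\big)^2\le36k\,|\lambda(x_i)|\,|\mu(y')| .$$
Under the first condition, $W(y')_p$ therefore has variance at most $2\Gamma$. By Chebyshev's inequality, a block is inaccurate with probability at most $128\Gamma/(L\varepsilon^2)\le\beta/3$. By Markov's inequality we can fix the samples so that at most $\beta G$ blocks are inaccurate and $\sum_j|\mu(y_j)|\le12rm$.

Call a row *heavy* if $|\lambda(x_i)|>\rho$. Call a column *heavy* if $|\mu(y_j)|>\rho$ or $\mathbb E|\mu(y_j)|>\rho$. There are at most $20rm/\rho$ heavy rows and columns together. By (D1) they meet at most $G/4$ blocks.

The sets $I_i=\operatorname{supp}\lambda(x_i)$ and $J_j=\operatorname{supp}\mu(y_j)$ form a support system. Call a block *usable* if it is clean, is not inaccurate, and has no heavy row or column. By (D3) at least $G/8$ blocks are usable.

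*Step 3: pigeonholing.* Carry out Steps 1 and 2 for every $Y\in\Omega^G$. The *pattern* of $Y$ consists of the support system, the sets of heavy rows and columns, the set of inaccurate blocks, and rounded values of the following numbers:

- the nonzero entries of each $\lambda(x_i)$ and each $\mu(y_j)$;
- the entries of each $V_i$ in rows of $I_i$ and popular columns;
- the entries of each $W_j$ in popular rows and columns of $J_j$.

We round to multiples of $m^{-a_2}$, with a large absolute constant $a_2$. By (D2) there are $O(ms^2)$ such numbers, and by Step 1 they are bounded by $m^{O(1)}$. There are at most $(e/\beta)^{\beta G}\le e^{2\sqrt\beta G}$ possible sets of inaccurate blocks. Hence the logarithm of the number of patterns is at most
$$\frac{G}{50|\Omega|}+O(ms^2\log m)<\frac{G}{8|\Omega|}.$$
The last inequality holds because $G=m\Delta$ and $a_1$ is large.

Some pattern is thus shared by more than a fraction $(1-1/|\Omega|)^{G/8}$ of $\Omega^G$. The pattern determines the usable blocks. If its class omitted one value of $\Omega$ in each usable block, the class would be too small. So there is a usable block $g$ such that, for every $\omega\in\Omega$, some $Y$ in the class has $g$-th matrix $\omega$. Choose one such $Y$ for each $\omega$, and denote its representatives by $x_i(\omega)$, $y_j(\omega)$, $V_i(\omega)$ and $W_j(\omega)$.

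*Step 4: restriction to the block.* Let the block $g$ be $(i_1,\dots,i_4,j_1,\dots,j_4)$. For $p=(g,a,b)$ put
$$T_{ab}(\omega)=V_{i_a}(\omega)_p,\qquad U_{ab}(\omega)=W_{j_b}(\omega)_p .$$
The rows of $T(\omega)$ and the columns of $U(\omega)$ sum to zero. As $g$ is usable, $U(\omega)$ is entrywise within $\varepsilon/2$ of the $g$-th matrix of $W^*$. This gives condition (i) of Proposition 4.1.

Write $i=i_a$ and $j=j_b$. Let $\lambda,c,V$ belong to $x_i(\omega)$, let $h,\mu,W$ belong to $y_j(\omega)$, and let $h',\mu',W'$ belong to $y_j(\omega')$. Since $\langle x_i(\omega),y_j(\omega)\rangle=0$,
$$\langle x_i(\omega),y_j(\omega')\rangle=\lambda^{\mathsf T}(h'-h)+c^{\mathsf T}(\mu'-\mu)-\sum_{p'}V_{p'}(W'_{p'}-W_{p'}).$$
Only cells with row in $I_i$ and column in $J_j$ contribute. Up to rounding, $\mu'=\mu$, and $\lambda$ equals a vector $\tilde\lambda$ fixed by the pattern. Because $g$ is clean, every contributing cell $p'\ne p$ lies in a popular row or a popular column. In a popular row, $W'_{p'}=W_{p'}$ up to rounding. In a popular column, $V_{p'}$ equals a fixed number $\tilde V_{p'}$ up to rounding. Define
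$$v_{ab}(\omega)=\tilde\lambda^{\mathsf T}h-\sum_{p'}\tilde V_{p'}W_{p'},$$
where the sum runs over the cells $p'\ne p$ with row in $I_i$ and popular column. For large $a_2$, the bounds of Step 1 give
$$\big|\sigma_{ab}(\omega,\omega')-\langle x_i(\omega),y_j(\omega')\rangle\big|\le\varepsilon^2 .$$

The pairing is nonnegative, which is the first bound in (ii). For the second, apply (4.3) to $x_i(\omega)$ and each sample of $y_j(\omega')$. Keep only the square belonging to $p$, and average over the samples. By convexity, and since $i$ and $j$ are not heavy,
$$\langle x_i(\omega),y_j(\omega')\rangle\ge\tfrac12\big(T_{ab}(\omega)-U_{ab}(\omega')+1\big)^2-18k\rho^2 .$$
Thus (ii) holds, contradicting Proposition 4.1. ∎

It remains to obtain such a cone $Q$ by magnifying small approximations at a suitable place.

**Theorem 4.3.** *There is an absolute constant $A$ with the following property. For every integer $k\ge2$ there are positive integers $n\le k^A$ and $d$, a number $\delta_0>0$, and compact spectrahedra $S_\delta\subseteq\mathbb R^n$ of matrix size at most $2n$ such that, for $0<\delta<\delta_0$:*

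*(i) $S_\delta$ has an inner homogeneous $\delta$-approximation with at most $\delta^{-d}$ vertices and an outer one with at most $\delta^{-d}$ facets;*

*(ii) every homogeneous $k\delta$-approximation of $S_\delta$ has at least $\delta^{-kd}$ vertices or at least $\delta^{-kd}$ facets.*

*Proof.* Use the parameters fixed above and put $d=4\Delta$. Implied constants may now depend on $k$. Proposition 3.5 gives (i). Suppose that (ii) fails along a sequence $\delta\to0$, and let $C_\delta$ be the homogenizations of the offending approximations.

For $Z$ in the unit ball of $\mathcal X$ define the linear isomorphisms
$$\Theta(\lambda,X,c)=x_\zeta(\lambda,Z)+\Big(0,\ \zeta X,\ \Big(\zeta^2c_j+\zeta\sum_{p:\,j(p)=j}X_pZ_p\Big)_j\Big),$$
$$\Theta'(h,Y,\mu)=y_0(\mu,Z)+\Big(\Big(\zeta^2h_i+\zeta\sum_{p:\,i(p)=i}(Y_p-\mu_{j(p)})Z_p\Big)_i,\ \zeta Y,\ 0\Big).$$
Expanding and using (3.1) shows that $\langle\Theta x,\Theta'y\rangle=\zeta^2\langle x,y\rangle$ and
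$$\Theta x_1(\lambda,T)=x_\zeta(\lambda,Z+\zeta T),\qquad\Theta'y_1(\mu,U)=y_\zeta(\mu,Z+\zeta U).\tag{4.4}$$
In particular, $\Theta^{-1}C_\delta$ has the dual cone $\Theta'^{-1}C_\delta^+$.

*Choice of $Z$.* Fix $t\ge1$. Consider an extreme ray of $C_\delta$ spanned by $x=(\lambda,X,c)$, where $\|\lambda\|_\infty=1$ and more than $r$ entries of $\lambda$ are at least $1/t$. Call $Z$ *bad* for this ray if $\|\Theta^{-1}x\|\le t$. In that case
$$\|X-\Pi(\lambda Z)\|_2\le t\zeta .$$
Moreover $\|x\|=O(t)$, so (2.1) gives $\lambda\ge-O(t\delta)\mathbf 1$.

Let $\chi$ be the indicator vector of $r+1$ rows with $\lambda_i\ge1/t$. On a block containing $u$ of these rows, the positive semidefinite map $Z\mapsto\Pi(\chi Z)$ has rank $3\min\{u,3\}\ge9u/4$. By (D1) its total rank is at least $r\Delta$. For small $\delta$, the map $Z\mapsto\Pi(\lambda Z)$ therefore has at least $r\Delta$ eigenvalues bounded below by a positive number depending only on $k$ and $t$. So the bad points for this ray have volume $O_t(\zeta^{r\Delta})$.

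Define bad points for the extreme rays of $C_\delta^+$ in the same way, using $\Theta'$ and $\mu$. The same estimate holds. All bad points together have volume
$$O_t\big(\delta^{-kd}\zeta^{r\Delta}\big)=O_t\big(\delta^{k\Delta/2}\big).$$
We may thus let $t$ tend to infinity slowly and choose, for each small $\delta$ in the sequence, a point $Z$ that is bad for no ray. After passing to a subsequence, $\Theta^{-1}C_\delta$ converges to a closed convex cone $Q$, and $\Theta'^{-1}C_\delta^+$ converges to $Q^+$.

*The limit cone.* Let $x=(\lambda,X,c)\in Q$ be the limit of points $x^\delta\in\Theta^{-1}C_\delta$. Then $\Theta x^\delta-x_0(\lambda,Z)\to0$. Applying (2.1) with $(e_i,0,0)\in K_\zeta^+$ gives $\lambda\ge0$. For $\mu\ge0$ and $U\in\mathcal X$, relations (2.1), (3.3) and (4.4) yield
$$\zeta^2\langle x^\delta,y_1(\mu,U)\rangle\ge-k\delta\,\big(2\Lambda|\lambda|+o(1)\big)\big(2\Lambda|\mu|+o(1)\big).$$
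Since $\delta=2\zeta^2/\Lambda^2$, we get $\langle x,y_1(\mu,U)\rangle\ge-8k|\lambda||\mu|$. Testing with the points $(0,0,e_j)$ and $x_\zeta(\lambda,Z+\zeta T)$ of $K_\zeta$ gives the corresponding statements for $Q^+$.

So $Q$ satisfies the hypotheses of Proposition 4.2, and $Q$ and $Q^+$ are pointed. Suppose that an extreme ray of $Q$ has more than $r$ nonzero entries in $\lambda$. It is a limit of extreme rays of the cones $\Theta^{-1}C_\delta$. Since $t\to\infty$, the chosen $Z$ is eventually bad for the corresponding rays of $C_\delta$, which is excluded. The same applies to $Q^+$. This contradicts Proposition 4.2. ∎

The theorem does not require the approximation in (ii) to be inner or outer. It therefore restricts every method that lists vertices and facets, however it chooses its cuts.

**Corollary 4.4.** *Let $\delta$ be small and run Algorithm 2 of [DL23] on $S_\delta$ with a tolerance $\delta'\le k\delta$. Assume that its initial unit direction $\bar d$ has distance greater than $\delta'$ from the boundary of $\operatorname{homog}S_\delta$. Then it solves at least $\delta^{-kd}$ semidefinite programs.*

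*Proof.* By [DL23, Theorem 4.3] and its proof, the algorithm terminates with a polyhedral cone $K_{\mathsf O}\supseteq K_\zeta$ within distance $\delta'$ of $K_\zeta$. By Theorem 4.3, this cone has at least $\delta^{-kd}$ facets or at least $\delta^{-kd}$ extreme rays. Every facet comes from the solution of a dual program. Every extreme ray contains a nonzero vertex $z$ of $\{x\in K_{\mathsf O}\mid\|x\|_\infty\le1\}$. As $z\notin\operatorname{int}K_\zeta$, we have $\|z-\bar d\|>\delta'$. The last pass of the main loop therefore solves $\lceil\log_2(\|z-\bar d\|/\delta')\rceil\ge1$ programs for $z$. ∎

## 5 Conclusions

Homogeneous $\delta$-approximations with $N$ vertices and with $N$ facets do not guarantee one for which both numbers are bounded by a dimension-independent power of $N$. In the dimensions $n$ of Theorem 4.3 the necessary exponent is at least $n^{1/A}$, already for compact spectrahedra of fixed size. By the upper bound theorem it is at most $\lfloor n/2\rfloor$ for compact sets. An algorithm whose cost is close to the separate optima must therefore avoid listing both descriptions of one approximating polyhedron.

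We have not optimized $A$, and we do not know whether the exponent grows linearly in $n$. Our spectrahedra depend on $\delta$, and we leave open whether a single spectrahedron can exhibit the gap $N^k$ for all small $\delta$.

## References

[AAFM22] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18(4), 2022. arXiv:1910.14459.

[BI75] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16 (1975), 852–853.

[DL23] D. Dörfler and A. Löhne. Polyhedral approximation of spectrahedral shadows via homogenization. arXiv:2305.16909, 2023.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974), 227–236.

[EK11] R. V. Efremov and G. K. Kamenev. Optimal growth order of the number of vertices and facets in the class of Hausdorff methods for polyhedral approximation of convex bodies. *Zh. Vychisl. Mat. Mat. Fiz.* 51(6) (2011), 1018–1031.

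[ER63] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.* 14 (1963), 295–315.

[McM70] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17 (1970), 179–184.

[Mer90] N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Phys. Rev. Lett.* 65 (1990), 3373–3376.

[Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–1981, exposé 5, École Polytechnique.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[VW18] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

[WW67] D. W. Walkup and R. J.-B. Wets. Continuity of some convex-cone-valued mappings. *Proc. Amer. Math. Soc.* 18 (1967), 229–235.
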